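# Group Quotients as Exact Optima of Markov State Abstraction Learning: Deterministic Reversible Environments and Small Rate Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent objective for learning coarse Markov state abstractions combines an inverse model, a weak density-ratio loss and a rate penalty. Its theory concerns exact, deterministic abstractions and does not say what the objective itself selects. We study its global optimum over all stochastic encoders when the actions are deterministic, reversible and generate a group. We assume uniformly sampled states and actions, and optimal auxiliary models. Below a small threshold on the rate weight, independent of the size of the environment, no encoder beats the best finite coset space of the group. Every encoder that attains this value is a coset map up to recoding, and every encoder that comes close is locally near one. For navigation in $\mathbb Z^d$, the value is approached in all large cubic rooms, and the threshold is also independent of spatial resolution. For ball-shaped action sets, the optimal period lattices converge at high resolution to the hexagonal, face-centered cubic, $E_8$ and Leech lattices in dimensions 2, 3, 8 and 24.

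## 1 Introduction

A reward-free representation loss is useful to the extent that its minimizers are useful. Yet such losses are usually justified by describing the representations at which their constraint terms vanish. Once a compression term is added, the optimum may trade these constraints for a lower rate, and that description no longer applies.

Markov state abstractions (MSAs) are a case in point. Allen et al. (2021) gave two one-step conditions that make an abstraction Markov. Anonymous (2027) proved that the Markov refinements of a given inverse-model-preserving abstraction have a unique coarsest member, and proposed a rate-penalized objective to find it. They note two gaps: minimality is only relative to the given abstraction, and the theorem covers deterministic maps although the algorithm trains stochastic ones.

We close both gaps for a broad class of reversible environments by solving the optimization problem itself. The search ranges over all stochastic encoders, with no assumption of discreteness, equivariance or periodicity. For small rate weights we prove a lower bound that depends only on how actions compose. We determine exactly which environments attain it, and we classify the encoders that attain or approach it.

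The answer supports one of the objective's aims and limits another. At the bound, the code is independent of predictable backgrounds. However, it need not recover the state: in a large room it records position only modulo a lattice, like a single module of grid cells.

## 2 Background

**Markov state abstractions.** Let $z=\phi(s)$ and $z'=\phi(s')$. The *inverse model* condition requires $p(a\mid s,s')=p(a\mid z,z')$. The weak *density ratio* condition requires $p(s'\mid z)/p(s')=p(z'\mid z)/p(z')$. If both hold at all times under all abstract policies, then $\phi$ is Markov (Allen et al., 2021).

**The objective.** An *encoder* $q$ assigns to each state $s$ a distribution $q_s$ on an arbitrary code space. Let $S$ and $A$ be an independent uniform state and action, with successor $S'$. Draw $Z\sim q_S$ and $Z'\sim q_{S'}$ independently. With optimal inverse model, classifiers and prior, the objective of Anonymous (2027) is

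$$\mathcal L(q)=\alpha\,\underbrace{H(A\mid Z,Z')}_{\mathcal L_{\rm inv}}+\beta\,\underbrace{\mathbb E\,\mathrm{KL}\big(D_g(\cdot\mid z,s')\,\|\,D_z(\cdot\mid z,z')\big)}_{\mathcal L_{\rm match}}+\lambda\,\underbrace{I(S;Z)}_{\mathcal L_{\rm rate}}.$$

Here $D_g$ and $D_z$ are the Bayes classifiers that distinguish true successors from independently drawn ones, with balanced classes. We take the expectation in $\mathcal L_{\rm match}$ under the same balanced mixture. Logarithms are natural.

**Reversible environments.** Let $\Gamma$ be a group generated by a finite action set $\mathcal A$ that contains the identity and is closed under inverses. An *environment* has a finite state space $\mathcal X\times\mathcal E$. The group acts transitively, on the right, on the positions $\mathcal X$, and a permutation $\tau$ acts on the backgrounds $\mathcal E$. Action $a$ takes $s$ to $\tau(sa)$. This includes fixed textures and cycling colors, as in the maze of Anonymous (2027).

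We work in either of two settings.

- **(I) General groups.** The pair $(\Gamma,\mathcal A)$ is arbitrary, provided that in some finite environment distinct actions always lead to distinct states. Constants depend on $(\Gamma,\mathcal A)$.
- **(II) Navigation at any resolution.** Here $\Gamma=\mathbb Z^d$ and $\mathcal A=RK\cap\mathbb Z^d$, where $R$ is a positive integer and $K$ is an origin-symmetric convex body containing the standard basis. Constants depend on $K$ but not on $R$.

We write $B_n$ for the set of products of $n$ actions.

## 3 Optimal Abstractions Are Coset Codes

Let $\Lambda\le\Gamma$ have finite index, and let $Q$ be uniform on the coset space $\Lambda\backslash\Gamma$. Define

$$e(\Lambda)=H(A\mid Q,QA),\qquad \mathcal L(\Lambda)=\alpha\,e(\Lambda)+\lambda\log[\Gamma:\Lambda],\qquad \mathcal L^*=\min_\Lambda\mathcal L(\Lambda).$$

The minimum exists because $\Gamma$ has finitely many subgroups of each index. We call its minimizers *optimal*.

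A subgroup *fits* an environment if there is an equivariant map $\pi:\mathcal X\to\Lambda\backslash\Gamma$. A *coset code* gives two positions the same code distribution when they have the same image under $\pi$, and mutually singular distributions otherwise. It is the deterministic abstraction $\pi$ up to relabeling and uninformative noise, which we call *recoding*.

**Theorem 1 (Exact optimum).** *In setting (I) or (II) there is $c>0$ such that, for $0<\lambda\le c\min(\alpha,\beta)$, the following hold in every environment.*

1. *Every encoder satisfies $\mathcal L(q)\ge\mathcal L^*$.*
2. *If $\mathcal L(q)=\mathcal L^*$, then on each background $q$ is a coset code for an optimal subgroup. Moreover $\mathcal L_{\rm match}=0$, and $Z$ is independent of the background.*
3. *The value $\mathcal L^*$ is attained if and only if some optimal subgroup fits.*

For example, every subgroup fits when $\Gamma$ is finite and $\mathcal X=\Gamma$. A subgroup of $\mathbb Z^d$ fits every torus whose side is a multiple of its index. The independence in part 2 is marginal: the assignment of codes to cosets may still vary with the background.

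**Corollary 1 (The relaxation is exact).** *In setting (I), after decreasing $c$, the optimal subgroups are those of least index with $e(\Lambda)=0$. Suppose that one of them fits and that there is a single background. Then the minimizers of $\mathcal L$ are, up to recoding, exactly the deterministic abstractions with the fewest states among all that satisfy both MSA conditions from a uniform start.*

The characterization is stable. Say that $q$ is *$\varepsilon$-close to $\Lambda$ on $sB_j$* if, for $U$ uniform on $B_j$ and $Z\sim q_{sU}$,

$$H(\Lambda U\mid Z)+I(U;Z\mid\Lambda U)\le\varepsilon.$$

In this neighborhood the code nearly determines the coset and reveals almost nothing else.

**Theorem 2 (Stability).** *Under the assumptions of Theorem 1, for each $j\ge1$ there is a constant $C_j$ with the following property. Let $0<\varepsilon<1$ and $\mathcal L(q)\le\mathcal L^*+\lambda\varepsilon^2$. For all but a $C_j\varepsilon$ fraction of states $s$, the encoder is $C_j\varepsilon$-close on $sB_j$ to a finite-index subgroup $\Lambda_s$ with $\mathcal L(\Lambda_s)\le\mathcal L^*+\lambda\varepsilon$.*

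Local group structure also appears without any optimality assumption.

**Proposition 1 (Small losses force group structure).** *In setting (I) or (II), for all $j\ge1$ and $M,\varepsilon>0$ there is $\varepsilon'>0$ such that the following holds in every environment. Suppose $\mathcal L_{\rm rate}\le\log|\mathcal A|+M$ and $\mathcal L_{\rm inv}+\mathcal L_{\rm match}\le\varepsilon'$. Then for all but an $\varepsilon$ fraction of states $s$, the encoder is $\varepsilon$-close on $sB_j$ to some subgroup, possibly of infinite index.*

Appendix A contains the proofs. The idea is that states with the same code must have neighbors with the same code. This makes the local periods of the encoder closed under composition. The difficulty is to show that noise, seams between differently coded regions, and rare codes can never pay for themselves. That requires error bounds linear in the violation, with no square roots or logarithms, and uniform in the size of the environment.

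## 4 What the Objective Learns

### 4.1 Two examples

In a planar gridworld with four moves and a no-op, the subgroups in Corollary 1 are the kernels of $x\pm2y \bmod 5$. Five abstract states are optimal on every torus whose side is a multiple of five.

Next take $2^k-1$ switches, with $k\ge2$, where an action flips at most one switch. Here $e(\Lambda)=0$ means that $\Lambda$ corrects one error, so the subgroups in Corollary 1 are the Hamming codes. The optimal representation is the $k$-bit syndrome. It is exactly Markov, yet independent of each individual switch.

### 4.2 Navigation

Periodicity does not come from periodic boundaries. A *room* is a cube in $\mathbb Z^d$ with one background, in which a move that would leave the cube has no effect.

**Corollary 2 (Rooms).** *In setting (II), fix $R$, $j$, and weights as in Theorem 1. As the side of the room grows, $\inf_q\mathcal L(q)\to\mathcal L^*$. Any sequence of encoders with $\mathcal L\to\mathcal L^*$ is, at a $1-o(1)$ fraction of states $s$, $o(1)$-close on $s+B_j$ to an optimal lattice, which may depend on $s$.*

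Let $\Delta_K$ be the density of the densest lattice packing of $K$.

**Theorem 3 (The optimal lattices).** *Consider setting (II), with $\lambda/\alpha$ positive and below a constant depending on $K$.*

1. *The limit $\lim_{R\to\infty}(\mathcal L^*/\lambda-\log|\mathcal A|)$ exists, and tends to $\log(1/\Delta_K)$ as $\lambda/\alpha\to0$.*
2. *Let $K$ be the Euclidean unit ball, let $d\in\{2,\dots,8,24\}$, and let $\Lambda_R$ be optimal at resolution $R$. The sequence $\Lambda_R/R$ is precompact. Every limit point is a rotated and scaled copy of, respectively, $A_2$, $A_3$, $D_4$, $D_5$, $E_6$, $E_7$, $E_8$, or the Leech lattice. In the plane, this hexagonal lattice has spacing*

$$2\cos\left(\frac12\arcsin\frac{\pi\lambda}{6\alpha\log2}\right).$$

Part 2 holds at fixed positive $\lambda$. The planar grid spacing is slightly less than twice the longest step, whatever the size of the room.

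## 5 Related Work

**State abstraction and inverse models.** Kinematic inseparability (Misra et al., 2020) and MSAs (Allen et al., 2021; Anonymous, 2027) are defined by exact conditions. Counterexamples show that inverse models can merge controllable states (Efroni et al., 2022; Levine et al., 2024). We identify which merging the rate-penalized objective prefers, against all stochastic competitors. Recovering a difference from two syndromes is an idea of Körner & Marton (1979), and is the easy direction of Theorem 1.

**Symmetry and grid cells.** Higgins et al. (2018) take equivariance as a requirement on representations. Mathis et al. (2015) and Wei et al. (2015) derive hexagonal grids, and the former also densest lattices in higher dimensions, within codes assumed to be periodic. Gao et al. (2019) and Dorrell et al. (2023) obtain grids from models in which motion acts linearly on the code. Waniek (2018) connects the encoding of transitions with sphere packing, and is closest in spirit to Section 4.2. Dorrell & Whittington (2026) review the area. In our results, the group action on the code and its periodicity are both conclusions.

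**Proof techniques.** The subgroup construction adapts self-correction arguments (Blum et al., 1993). It is a local analogue, for encoders, of the theorem that variables with very small entropic doubling are nearly uniform on cosets (Tao, 2010; Green et al., 2025). Charging all gains over a crystal to its defects is the strategy of crystallization proofs such as Theil (2006).

## 6 Conclusion

For small rate weights in deterministic reversible environments, the best finite coset space bounds the MSA objective from below. Whenever this bound is attained or approached, it also determines the form of the optimal encoders. The resulting representation reflects how actions compose and can omit nearly all of the position.

Our threshold $c$ is very small, and we do not claim that it covers the weights used in published experiments. We do not treat stochastic dynamics or the behavior of gradient descent. Nor do we identify the minimizers in environments whose optimum stays far above $\mathcal L^*$.

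## A Proofs

Constants $C$ may change between lines. They depend on $(\Gamma,\mathcal A)$ in setting (I), on $K$ in setting (II), and on radii already chosen. They never depend on the environment, the encoder, the weights, or $R$. We assume $\lambda\le\alpha/2$.

We write $\mathbb E_s$ for the uniform average over states and put $p=\mathbb E_sq_s$. For continuous codes, sums over codes mean integrals of densities.

Let $d_H^2(\mu,\mu')=\sum_z(\sqrt{\mu(z)}-\sqrt{\mu'(z)})^2$. It is convex in each argument and satisfies $\mathrm{TV}^2\le d_H^2\le\mathrm{KL}$. We also use the standard converse (Birgé & Massart, 1998):

$$\mathrm{KL}(\mu\|\mu')\le(2+\log\nu)\,d_H^2(\mu,\mu')\qquad\text{if }\mu\le\nu\mu'.\tag{1}$$

### A.1 Preliminaries

The *diameter* of $\Lambda\backslash\Gamma$ refers to the graph that joins each coset $Q$ to the cosets $Qa$, $a\in\mathcal A$.

**Lemma 1 (Geometry of the actions).** *In both settings:*

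- **(P1)** *$|B_n|\le C_n|\mathcal A|$.*
- **(P2)** *For each $b\in\mathcal A$, at least $|\mathcal A|/C$ actions $a$ satisfy $a^{-1}b\in\mathcal A$.*
- **(P3)** *$\mathcal L^*\le\lambda\log|\mathcal A|+C_0\lambda$ for a constant $C_0$.*
- **(P4)** *For each $n$ there is $m\ge n$ with the following property. If $1\in\mathcal P=\mathcal P^{-1}\subseteq B_m$ and $\mathcal P\mathcal P\cap B_m\subseteq\mathcal P$, then $\langle\mathcal P\cap B_n\rangle\cap B_n\subseteq\mathcal P$.*
- **(P5)** *For each $M$ there are a constant $k\ge1$ and a distribution $w_\infty$ on $B_k$ with the following property. If $U\sim w_\infty$ and $\Lambda\backslash\Gamma$ has diameter greater than $k$, then $H(\Lambda U)\ge M+\max_Q\log|Q\mathcal A|$.*

*In setting (II) we also have:*

- **(P6)** *There is $e_0>0$ such that $H(A\mid A+\Lambda)<e_0$ implies $\Lambda\cap\mathcal A=\{0\}$ and $|\Lambda\cap B_n|\le C_n$.*

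*Proof.* **Setting (I).** Properties (P1)–(P3) are immediate. For (P4), there are finitely many symmetric sets $F\subseteq B_n$ and elements $v\in\langle F\rangle\cap B_n$. Fix a word in $F$ for each such $v$, and choose $B_m$ to contain all partial products of these words.

For (P5), let $\mu_i$ be the law of the $i$-step random walk on cosets started at $\Lambda$. Then

$$\|\mu_i\|_2^2-\|\mu_{i+1}\|_2^2=\sum_Q\mathrm{Var}_A\,\mu_i(QA).$$

For some $i<t$ this is at most $1/t$. Since $1\in\mathcal A$, adjacent values of that $\mu_i$ differ by at most $\sqrt{2|\mathcal A|/t}$. Summing $\mu_i$ over a connected set of $l$ cosets containing its maximizer gives

$$\|\mu_t\|_2^2\le\|\mu_i\|_2^2\le\max\mu_i\le 1/l+l\sqrt{2|\mathcal A|/t}.$$

Choose $l$ large, then $t$ large. Take $k=\max(l,t)$, let $U$ be a product of $t$ uniform actions, and use $H(\mu_t)\ge-\log\|\mu_t\|_2^2$.

**Setting (II).** Use the norm with unit ball $RK$. Since $\mathcal A$ contains all axis steps of length at most $R$, we have $B_n\subseteq nRK\cap\mathbb Z^d\subseteq B_{Cn}$, and $|B_n|$ is within constant factors of $(nR)^d$. This gives (P1).

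For (P2), the action $a=0$ works, and so does every integer point of $b/2+(R/2)K$. For (P3), take $\Lambda=CR\,\mathbb Z^d$ with $C$ a large integer.

For (P4), we use the Steinitz lemma (Grinberg & Sevast'yanov, 1980): in any norm on $\mathbb R^d$, vectors of norm at most $n$ that sum to zero can be ordered so that all partial sums have norm at most $dn$. Suppose $v\in B_n$ is a sum of elements of $\mathcal P\cap B_n$. Apply the lemma to these elements together with $-v$, and rotate the order so that $-v$ comes last. The partial sums now have norm at most $2dn$. For $m=2Cdn$, they lie in $\mathcal P$ by induction.

For (P5), let $U$ be uniform on $B_k$, and let a bar denote the image modulo $\Lambda$. Following a geodesic shows that $\bar B_k$ contains $\lfloor k/3\rfloor$ disjoint translates of $\bar{\mathcal A}$. Each coset meets $B_k$ in at most $|\Lambda\cap B_{2k}|$ points, and

$$|\Lambda\cap B_{2k}|\,|\bar B_k|\le|B_{3k}|\le C|B_k|,$$

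with $C$ independent of $k$. Hence $H(U+\Lambda)\ge\log(\lfloor k/3\rfloor|\bar{\mathcal A}|/C)$, which suffices for large $k$.

For (P6), a nonzero $b\in\Lambda\cap\mathcal A$ gives $H(A\mid A+\Lambda)\ge(\log2)/C$ by (P2). If there is no such $b$, points of $\Lambda$ are at distance greater than one, and a volume comparison bounds $|\Lambda\cap B_n|$. ∎

**Rewriting the objective.** Put $Y=\tau^{-1}(S')$ and $q'_y=q_{\tau(y)}$, and rename each action by its inverse. Then $Y$ and $A$ are independent and uniform, $Z\sim q_{YA}$, and $Z'\sim q'_Y$. Let $m_y=\mathbb E_Aq_{yA}$ and $\sigma=I(A;Y\mid Z,Z')$. The chain rule gives

$$\mathcal L_{\rm inv}=H(A\mid Z,Y)+\sigma,\qquad \mathcal L_{\rm rate}=I(Y;Z)+\log|\mathcal A|-H(A\mid Z,Y).\tag{2}$$

Therefore

$$\mathcal L(q)=\lambda\log|\mathcal A|+\alpha\sigma+\beta\mathcal L_{\rm match}+\mathbb E_y\Phi(y),\tag{3}$$

where $\Phi(y)=(\alpha-\lambda)H(A\mid Z,Y=y)+\lambda\,\mathrm{KL}(m_y\|p)\ge0$.

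**Local defects.** Let $f,g\in\{q,q'\}$, let $F\subset\Gamma$ be finite, and let $b\in\Gamma$. Draw $U$ uniformly from $F$, then $V\sim f_{sU}$ and $W\sim g_{sUb}$ independently. Define

$$\delta^{f,g}_{s,F}(b)=|F|\,I(U;W\mid V)=\min_{(\kappa_z)}\sum_{u\in F}\sum_zf_{su}(z)\,\mathrm{KL}(g_{sub}\|\kappa_z),\tag{4}$$

where each $\kappa_z$ is a distribution on codes. The second form shows that this quantity increases with $F$. For a radius $N$, put

$$\delta(s)=|\mathcal A|^{-2}\sum_{a\in\mathcal A}\Big(\delta^{q',q}_{s,B_N}(a)+\delta^{q,q'}_{s,B_N}(a)\Big),\qquad D=\mathbb E_s\delta(s).$$

**Lemma 2 (Defects propagate).** *If $1\le j\le N$, $b\in B_j$ and $F\subseteq B_{N-j}$, then $\delta^{q,q}_{s,F}(b)\le Cj|\mathcal A|\,\delta(s)$. Moreover,*

$$D\le3|\mathcal A|^{-2}\sum_{a}\mathbb E_s\,\delta^{q',q}_{s,B_{N+1}}(a).\tag{5}$$

*Proof.* If $V,W,X$ are independent given $U$, then

$$I(U;X\mid V)\le I(U;W\mid V)+I(U;X\mid V,W)\le I(U;W\mid V)+I(U;X\mid W).$$

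Thus $\delta^{f,h}_{s,F}(bb')\le\delta^{f,g}_{s,F}(b)+\delta^{g,h}_{s,Fb}(b')$. For $b\in\mathcal A$, apply this to $b=a(a^{-1}b)$ with encoders $q,q',q$, and average over the actions in (P2). This proves the first claim for $j=1$. Iterating proves it in general.

Let a bar denote the average over $s$. Let $i(F)$ be the average of $|F|\,I(U;V)$, which is the same for $q$ and $q'$ because $\tau$ is a permutation commuting with $\Gamma$. The identity $I(U;W\mid V)-I(U;V\mid W)=I(U;W)-I(U;V)$ gives

$$\bar\delta^{f,g}_F(a)=\bar\delta^{g,f}_{Fa}(a^{-1})+i(Fa)-i(F).$$

Subtracting the cases $(f,g)=(q,q')$ and $(q',q)$ yields $\bar\delta^{q,q'}_F(a)\le\bar\delta^{q',q}_F(a)+\bar\delta^{q',q}_{Fa}(a^{-1})$. Monotonicity in $F$ now gives (5). ∎

Fano's inequality loses a term $\varepsilon\log(1/\varepsilon)$ and depends on the alphabet. We can afford neither, and use the following instead.

**Lemma 3 (A linear substitute for Fano's inequality).** *Let $P$ be finite-valued, and suppose $\Pr(G\ne P\mid P=x)\le\varepsilon\le1/20$ for every $x$. Then $H(P)\le5I(P;G)+5\varepsilon$.*

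*Proof.* Let $\mu$ be the law of $P$, with mode $x_0$. Put $t=1-\mu(x_0)$ and $H'=-\sum_{x\ne x_0}\mu(x)\log\mu(x)$. Then $H'\ge t\log2$ and $H(P)\le H'+t\le\frac52H'$.

Let $\xi(x)=\Pr(G=x\ne P)$, so that $\sum_x\xi(x)\le\varepsilon$. Write $h_2$ for binary entropy. Data processing applied to the event $G=x$ gives

$$\mathrm{KL}\big(\mathrm{law}(G\mid P=x)\,\|\,\mathrm{law}(G)\big)\ge(1-\varepsilon)\log\frac1{\mu(x)+\xi(x)}-h_2(\varepsilon).$$

Sum over $x\neq x_0$ with weights $\mu(x)$, and use $\mu\log(1+\xi/\mu)\le\xi$. We obtain

$$I(P;G)\ge(1-\varepsilon)(H'-\varepsilon)-t\,h_2(\varepsilon)\ge H'/2-\varepsilon.\qquad∎$$

### A.2 Small defects produce subgroups

**Lemma 4 (Local subgroups).** *For each $n\ge2$ there are constants $N$, $C$ and $0<\delta_0\le1/(2C)$ with the following property. Call $s$ good if $\delta(s)\le\delta_0$. Each good $s$ has a subgroup $\Lambda=\Lambda_s$ such that:*

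- **(a)** *If $U\in B_{n-1}$ has all probabilities at most $1/|\mathcal A|$ and $Z\sim q_{sU}$, then $H(\Lambda U\mid Z)\le C\delta(s)$.*
- **(b)** *If $U$ is uniform on $B_j$, $1\le j\le n$, and $Z\sim q_{sU}$, then $I(U;Z\mid\Lambda U)\le C|\Lambda\cap B_{2n}|^2\delta(s)$.*
- **(c)** *Let $U_0\in B_{n-2}$ and uniform actions $A_0,A$ be independent. If $U=U_0A_0$ and $Z\sim q_{sUA}$, then $H(A\mid Z,U)\ge(1-C\delta(s))\,H(A\mid\Lambda UA,U)$.*
- **(d)** *Suppose $g\in B_n$, the state $sg$ is good, and both $v$ and $gvg^{-1}$ lie in $B_{2n}$. Then $v\in\Lambda_{sg}$ if and only if $gvg^{-1}\in\Lambda_s$.*

*Proof.* Apply (P4) at radius $2n$ to obtain $m$. Put $\ell=n+m$ and $N=3\ell$. Write $\delta=\delta(s)$, and define

$$t_s(v)=\frac1{|B_n|}\sum_{u\in B_n}\mathrm{TV}(q_{su},q_{svu}),\qquad h_s(v)=\frac1{|\mathcal A|}\sum_{u\in B_\ell}d_H^2(q_{su},q_{svu}).$$

We omit the subscript when it is $s$. By Cauchy–Schwarz, the mean of $\mathrm{TV}(q_{su},q_{svu})$ over any subset of $B_\ell$ of size $|B_n|$ is at most $\sqrt{h(v)}$. In particular $t(v)^2\le h(v)$.

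**Confusable states differ by a period.** Let $\omega(u,u',z)\ge0$, for $u,u'\in B_\ell$, satisfy $\sum_{u'}\omega\le q_{su}(z)$ and $\sum_u\omega\le q_{su'}(z)$. Fix $b$, and let $\kappa$ attain (4) for $\delta^{q,q}_{s,B_\ell}(b)$. The triangle inequality for $d_H$ gives

$$d_H^2(q_{sub},q_{su'b})\le2\,\mathrm{KL}(q_{sub}\|\kappa_z)+2\,\mathrm{KL}(q_{su'b}\|\kappa_z).$$

So the $\omega$-weighted sum of the left side is at most $4\delta^{q,q}_{s,B_\ell}(b)$. As $b$ ranges over $B_{2\ell}$, the element $ub$ covers $B_\ell$, and $u'b=(u'u^{-1})ub$. Summing over $b$ and using Lemma 2 and (P1),

$$\sum_{u,u',z}\omega(u,u',z)\,h(u'u^{-1})\le C|\mathcal A|\delta.\tag{6}$$

**The periods form a subgroup locally.** For $v\in B_m$, take $\omega(u,vu,z)=\min(q_{su}(z),q_{svu}(z))$ for $u\in B_n$, and zero elsewhere. Then (6) gives

$$(1-t(v))\,h(v)\le C\delta.$$

Let $\mathcal P=\{v\in B_m:t(v)\le1/2\}$, so that $h\le C\delta$ on $\mathcal P$. For $v,v'\in\mathcal P$ we have $t(v^{-1})\le\sqrt{h(v)}$. Passing through $q_{sv'u}$ also gives $t(vv')\le\sqrt{h(v')}+\sqrt{h(v)}$.

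Choose $\delta_0$ so that $h\le1/16$ on $\mathcal P$. Then $\mathcal P$ satisfies the hypotheses of (P4). The subgroup $\Lambda=\langle\mathcal P\cap B_{2n}\rangle$ therefore agrees with $\mathcal P$ on $B_{2n}$. For $v\in B_{2n}$ we conclude that

$$h(v)\le C\delta\ \text{ if }v\in\Lambda,\qquad h(v)>1/4\ \text{ if }v\notin\Lambda.\tag{7}$$

**Part (a).** First let $U$ be uniform on $B_n$ and $Z\sim q_{sU}$, and resample $U'$ from the posterior given $Z$. Take $\omega$ to be $|B_n|$ times the joint law. Then (6) and (7) give $\Pr(\Lambda U'\ne\Lambda U)\le C\delta$. This defines a randomized decoder from codes to cosets with mean error at most $C\delta$ on $B_n$.

Now let $U$ be as in (a). Draw a fresh action $A$ and a code $W\sim q_{sUA}$. Decode $W$ and multiply by $A^{-1}$ to obtain a guess $G$ of $\Lambda U$. For every value of $U$, the error probability is at most $|B_n|/|\mathcal A|$ times the mean error, hence at most $C\delta$. This remains true conditionally on $Z$. For small $\delta_0$, Lemma 3 applied conditionally on $Z$ gives

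$$H(\Lambda U\mid Z)\le5I(U;W\mid Z,A)+C\delta.$$

By (4) and the bound on the probabilities of $U$, the mutual information is at most $|\mathcal A|^{-2}\sum_a\delta^{q,q}_{s,B_{n-1}}(a)$. Lemma 2 bounds this by $C\delta$.

**Part (b).** Each coset meets $B_j$ in at most $\nu=|\Lambda\cap B_{2n}|$ points. By (1) and convexity of $d_H^2$,

$$I(U;Z\mid\Lambda U)\le(2+\log\nu)\sum_{v\in\Lambda\cap B_{2n}}h(v).$$

Now apply (7).

**Part (c).** Given $U$ and $P=\Lambda UA$, the action is uniform on a set of some size $\nu$. Thus $H(A\mid P,U)=\mathbb E\log\nu$. Let $\tilde A$ be a second independent draw from that set. Since $2+\log\nu\le4\log\nu$ for $\nu\ge2$, (1) and convexity give

$$I(A;Z\mid P,U)\le4\,\mathbb E\big[\log\nu\cdot d_H^2(q_{sUA},q_{svUA})\big],\qquad v=U\tilde A(UA)^{-1}\in\Lambda\cap B_{2n}.$$

In setting (I), every squared distance here is at most $|\mathcal A|h(v)\le C\delta$. In setting (II), $\nu$ and $v=\tilde A-A$ do not depend on $U$, and the average of the squared distance over $A_0$ is at most $h(v)\le C\delta$. The claim follows from $H(A\mid Z,U)\ge H(A\mid P,U)-I(A;Z\mid P,U)$.

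**Part (d).** Both $gB_n$ and $g^{-1}B_n$ lie in $B_\ell$. Hence $t_{sg}(v)\le\sqrt{h_s(gvg^{-1})}$ and $t_s(gvg^{-1})\le\sqrt{h_{sg}(v)}$. Membership on either side therefore implies membership on the other. ∎

### A.3 The objective pays for its defects

The matching loss saturates at large density ratios, so it cannot control $D$ alone. We make up the difference with part of the rate.

A *window system* of radius $k'$ assigns to some states $s$ a probability distribution $w_s$ on $B_{k'}$. We set $w_s=0$ at the other states and require

$$\theta(y):=1-\sum_uw_{yu^{-1}}(u)\ge0\qquad\text{for every }y.$$

Put $\hat m_s=\sum_uw_s(u)m_{su}$, and define the *slack*

$$J=\mathbb E_s\big[\mathbf 1\{w_s\ne0\}\,\mathrm{KL}(\hat m_s\|p)+\theta(s)\,\mathrm{KL}(m_s\|p)\big].$$

**Lemma 5 (The losses control the defect).** *For all $N$, $k'$ and $\eta>0$ there is $C$ such that every window system of radius $k'$ satisfies $D\le\eta J+C(\sigma+\mathcal L_{\rm match})$.*

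*Proof.* Let $U$ be uniform on $B_{N+1}$ and $Y=sU$. Write $I_s$ for mutual information at fixed $s$. By (5), (P1) and the chain rule,

$$D\le C\,\mathbb E_sI_s(U;Z\mid Z',A)=C\,\mathbb E_s\big[I_s(U;A\mid Z,Z')+I_s(U;Z\mid Z')\big].$$

For uniform $s$, the state $Y$ is uniform, and $(A,Z,Z')$ depends on $(s,U)$ only through $Y$. So the first term averages to at most $I(s,U;A\mid Z,Z')=\sigma$.

For the second term, put $r(z,y)=m_y(z)/p(z)$. Let $\bar r(z,Z')=\mathbb E[r(z,Y)\mid Z']$, and let $\bar r_s$ be the same conditional mean at fixed $s$. Let $\mathrm B_\varphi$ and $\mathrm B_\psi$ be the Bregman divergences of

$$\varphi(t)=t\log t,\qquad\psi(t)=t\log t-(1+t)\log(1+t).$$

The two classifiers have odds $r$ and $\bar r$. Direct substitution gives

$$I_s(U;Z\mid Z')=\sum_zp(z)\,\mathbb E[\mathrm B_\varphi(r,\bar r_s)\mid s],\qquad\mathcal L_{\rm match}=\frac12\sum_zp(z)\,\mathbb E\,\mathrm B_\psi(r,\bar r).$$

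Split the first sum according to whether $r^+_s(z):=\max_{u\in B_{N+1}}r(z,su)$ exceeds a threshold $T$.

**Bounded ratios.** Since $\varphi''(t)=(1+t)\psi''(t)$, we have $\mathrm B_\varphi\le(1+T)\mathrm B_\psi$ on $[0,T]$. A conditional mean minimizes expected Bregman divergence, so replacing $\bar r_s$ by $\bar r$ can only increase the expectation of $\mathrm B_\psi$. After averaging over $s$, these codes contribute at most $2(1+T)\mathcal L_{\rm match}$.

**Large ratios.** Replacing $\bar r_s$ by the constant $r_s^+(z)$ shows that each remaining code contributes at most $p(z)r_s^+(z)$.

For all actions $a,a'$ there is $g\in B_2$ with $ga=a'$. Hence $m_y\le|\mathcal A|^{-1}\sum_{g\in B_2}m_{yg}$. Together with the definition of $\theta$, this gives

$$p\,r^+_s\le\frac1{|\mathcal A|}\sum_{g\in B_{N+3}}m_{sg}\le\frac1{|\mathcal A|}\sum_{g\in B_{N+3+k'}}\big(\hat m_{sg}+\theta(sg)m_{sg}\big).$$

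Thus $r_s^+\le\sum_ic_i\rho_i$, where the $\rho_i$ are the probability densities $\hat m_{sg}/p$ (when $w_{sg}\ne0$) and $m_{sg}/p$. The weights sum to at most $C'=2|B_{N+3+k'}|/|\mathcal A|$, which is bounded by (P1). For $T=2C'T'$ with $\log T'>1$,

$$r_s^+\mathbf 1\{r_s^+>T\}\le2(r_s^+-T/2)_+\le2\sum_ic_i(\rho_i-T')_+.$$

Also $(\log T'-1)(\rho-T')_+\le\rho\log\rho-\rho+1$. Summing against $p$ and averaging over $s$ bounds this contribution by $C'J/(\log T'-1)$. Taking $T'$ large completes the proof. ∎

Let $k$ and $w_\infty$ be given by (P5) with $M=C_0+1$. Call a good state *closed* if $\Lambda_s\backslash\Gamma$ has diameter at most $k$, and *open* otherwise. Define the *excess* $x(s)$ to be $\mathcal L(\Lambda_s)-\mathcal L^*$ at closed states, $\lambda$ at open states, and zero at states that are not good.

**Lemma 6 (Lower bound up to defects).** *Apply Lemma 4 with any $n\ge4k$. There are a constant $C_1$ and a window system of radius $k+1$ such that*

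$$\mathcal L(q)-\mathcal L^*\ge\alpha\sigma+\beta\mathcal L_{\rm match}+\lambda J+\tfrac12\mathbb E_sx(s)-C_1\lambda D.\tag{8}$$

*Proof.* **Neighbors agree.** Suppose $s$ is closed, $g\in B_{2k}$, and $sg$ is good. We claim that

$$\Lambda_{sg}=g^{-1}\Lambda_sg.\tag{9}$$

Write $\Lambda'$ for the right side. By Lemma 4(d), the two subgroups agree on $B_{2k+1}$. Every coset of $\Lambda'$ meets $B_k$, so by Schreier's lemma $\Lambda'$ is generated by its elements in $B_{2k+1}$. Hence $\Lambda'\subseteq\Lambda_{sg}$. Conversely, write $v\in\Lambda_{sg}$ as $v'u$ with $v'\in\Lambda'$ and $u\in B_k$. Then $u\in\Lambda_{sg}\cap B_k\subseteq\Lambda'$. This proves (9), and shows that $sg$ is closed.

**Windows.** For a finite-index $\Lambda$, let $w_\Lambda$ choose a uniform coset $\Lambda u$ and then a uniform shortest element of it. Inversion preserves length and maps $\Lambda u$ onto $(u^{-1}\Lambda u)u^{-1}$. Therefore

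$$w_\Lambda(u)=w_{u^{-1}\Lambda u}(u^{-1}).$$

Set $w_s^0=w_{\Lambda_s}$ at closed states, $w_s^0=w_\infty$ at open states, and $w_s^0=0$ elsewhere.

Fix $y$, and consider the good states $yu^{-1}$ with $u\in B_k$. If all are open, then $\sum_uw^0_{yu^{-1}}(u)\le\sum_uw_\infty(u)=1$. Otherwise (9) shows that all are closed, and that $u^{-1}\Lambda_{yu^{-1}}u$ is a single subgroup $\Lambda'$. The sum is then at most $\sum_uw_{\Lambda'}(u^{-1})=1$. So $w^0$ is a window system.

At good states, let $w_s$ be the law of $U=U_0A_0$, where $U_0\sim w_s^0$ and $A_0$ is a uniform action. This is also a window system, since its sum at $y$ averages the previous sums at the states $ya^{-1}$.

**The cost of one window.** Let $s$ be good, $U\sim w_s$, $Z\sim q_{sUA}$ and $P=\Lambda_sUA$. Then

$$\mathbb E_U\Phi(sU)=(\alpha-\lambda)H(A\mid Z,U)+\lambda I(U;Z)+\lambda\,\mathrm{KL}(\hat m_s\|p).$$

Lemma 4(a), applied to $UA$, gives $I(U;Z)\ge I(U;P)-C\delta(s)$. With Lemma 4(c), we obtain

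$$\mathbb E_U\Phi(sU)\ge(1-C\delta(s))f(s)-C\lambda\delta(s)+\lambda\,\mathrm{KL}(\hat m_s\|p),\tag{10}$$

where $f(s)=(\alpha-\lambda)H(A\mid P,U)+\lambda I(U;P)$.

Put $f^*=\mathcal L^*-\lambda\log|\mathcal A|$. Then $0\le f^*\le C_0\lambda$, by $\log[\Gamma:\Lambda]\ge\log|\mathcal A|-e(\Lambda)$ and (P3).

At a closed state, $\Lambda_sU$ is exactly uniform. So $H(A\mid P,U)=e(\Lambda_s)$ and $I(U;P)=\log[\Gamma:\Lambda_s]-\log|\mathcal A|+e(\Lambda_s)$, which gives $f(s)=f^*+x(s)$.

At an open state, $H(P)\ge H(\Lambda_sU_0)$ because actions permute cosets. Then (P5) gives $I(U;P)\ge C_0+1$, so $f(s)\ge f^*+x(s)$.

**Summing the windows.** Since group elements permute states,

$$\mathbb E_y\Phi(y)=\mathbb E_s\sum_uw_s(u)\Phi(su)+\mathbb E_y\theta(y)\Phi(y).$$

At most a $D/\delta_0$ fraction of states are not good, and $C\delta(s)\le1/2$ at the others. Thus (10) and $f^*\le C_0\lambda$ give

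$$\mathbb E_y\Phi(y)\ge f^*+\tfrac12\mathbb E_sx(s)+\lambda J-C_1\lambda D.$$

Substitute this into (3). ∎

### A.4 The main results

**Proof of Theorem 1.** Apply Lemma 6 with $n=4k$. Lemma 5 with $\eta=1/(2C_1)$ gives

$$C_1D\le J/2+C_2(\sigma+\mathcal L_{\rm match}).$$

Choose $c\le\min\{1/2,1/(C_2+1)\}$. In setting (II), also require $2(C_0+1)c<e_0$. Then (8) becomes

$$\mathcal L(q)-\mathcal L^*\ge\lambda\big(\sigma+\mathcal L_{\rm match}+J/2\big)+\tfrac12\mathbb E_sx(s),\tag{11}$$

which proves part 1.

Suppose $\mathcal L(q)=\mathcal L^*$. Every term on the right of (11) vanishes, and so $D=0$. All states are therefore closed, with optimal subgroups. By iteration, (9) holds for every $g\in\Gamma$.

For any state $y$ and any $v\in\Lambda_y\cap B_{2n}$, (7) gives $q_{yv}=q_y$, and (9) gives $\Lambda_{yv}=\Lambda_y$. These elements generate $\Lambda_y$, so $q_{yv}=q_y$ for all $v\in\Lambda_y$. Taking $y=sg$ shows that $q_{sg}$ depends only on $\Lambda_sg$.

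The ball $B_{n-1}$ meets every coset. By Lemma 4(a), distinct cosets therefore have mutually singular code distributions. In particular $sg\mapsto\Lambda_sg$ is well defined, and $q$ is a coset code on the background of $s$. The law of $Z$ on that background is $\hat m_s$, which equals $p$ because $J=0$. This proves part 2 and the necessity in part 3.

Finally, suppose an optimal $\Lambda$ fits, and let $Z$ be the coset of the position. Then $\mathcal L_{\rm inv}=e(\Lambda)$ and $\mathcal L_{\rm rate}=\log[\Gamma:\Lambda]$. The law of $Z$ given $S'$ depends only on $Z'$, so $\mathcal L_{\rm match}=0$. ∎

**Proof of Corollary 1.** Let $N^*$ be the least index of a subgroup with $e=0$. Only finitely many subgroups have index at most $N^*$. Choose $c$ so that each of them with $e>0$ has $e>c\log N^*$. This proves the first claim, and gives $\mathcal L^*=\lambda\log N^*$.

A coset map with $e=0$ satisfies the inverse model condition, since consecutive codes determine the action. Actions map its fibers bijectively onto fibers. So, from a uniform start and under any abstract policy, both $p_t(s')$ and $p_t(s'\mid z)$ are constant on fibers. This gives the density ratio condition.

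Conversely, since such a subgroup fits, $H(A\mid S,S')=0$. Any deterministic $\phi$ satisfying both conditions thus has $\mathcal L(\phi)=\lambda H(\phi(S))$. By Theorem 1, it has at least $N^*$ states, and it is a minimizer if it has exactly $N^*$. Every minimizer is such a map up to recoding, by part 2 of that theorem. ∎

**Proof of Theorem 2.** By (11), $\sigma+\mathcal L_{\rm match}+J/2\le\varepsilon^2$ for the windows built with $n=4k$.

Now apply Lemma 4 with $n=\max(4k,j+1)$. Lemma 5, used with the earlier windows, bounds the new defect by $D\le C_j\varepsilon^2$. Lemma 6 at the new radius then gives $\mathbb E_sx(s)\le C_j\lambda\varepsilon^2$.

By Markov's inequality, all but a $C_j\varepsilon$ fraction of states satisfy $\delta(s)\le\min(\varepsilon,\delta_0)$ and $x(s)\le\lambda\varepsilon$. These states are closed, because $\varepsilon<1$.

At such a state $|\Lambda_s\cap B_{2n}|\le C_j$. This is immediate in setting (I). In setting (II) it follows from (P6) and the choice of $c$, since $(\alpha-\lambda)e(\Lambda_s)\le f(s)\le(C_0+1)\lambda$. Parts (a) and (b) of Lemma 4 finish the proof. ∎

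**Proof of Proposition 1.** Apply Lemma 4 with $n=j+1$, and Lemma 5 with all $w_s=0$. By (2), $J=I(Y;Z)\le M+\varepsilon'$ and $\sigma+\mathcal L_{\rm match}\le\varepsilon'$. Choosing first $\eta$ and then $\varepsilon'$ makes $D$ as small as we wish.

For $Z\sim q_{sA_0A}$, the average over $s$ of $H(A\mid Z,A_0)$ is $H(A\mid Z,Y)\le\varepsilon'$. So this entropy and $\delta(s)$ are both arbitrarily small outside an $\varepsilon$ fraction of states. At the remaining states $|\Lambda_s\cap B_{2n}|$ is bounded: trivially in setting (I), and by Lemma 4(c) and (P6) in setting (II). Apply Lemma 4(a) and (b). ∎

**Proof of Corollary 2.** Identify the room with the torus of the same side. Every encoder has the same rate in both, and the two laws of $(S,A,S')$ differ by $o(1)$ in total variation.

If $\chi$ is the binary classification label, then $\mathcal L_{\rm match}=H(\chi\mid Z,Z')-H(\chi\mid Z,S',Z')$. The conditional entropy of a variable with a fixed finite alphabet is uniformly continuous in total variation, whatever the conditioning space. Hence the room and torus objectives differ by $o(1)$, uniformly over encoders.

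Theorems 1 and 2 now give the lower bound and the structural claim. The subgroups obtained are eventually optimal, because only finitely many have $\mathcal L(\Lambda)\le\mathcal L^*+\lambda$.

For the upper bound, use $s\mapsto s+\Lambda$ with $\Lambda$ optimal. The law of $(A,Z,Z')$ converges to its law in the quotient, so the inverse loss and rate converge to $e(\Lambda)$ and $\log[\mathbb Z^d:\Lambda]$. For $s'$ away from the walls, $p(z\mid s')$ depends only on $(z,z')$. The other successors have probability $o(1)$, so $\mathcal L_{\rm match}\to0$. ∎

**Proof of Theorem 3.** **The continuum problem.** For a lattice $\Theta\subset\mathbb R^d$ and $X$ uniform on $K$, put

$$\tilde e(\Theta)=\mathbb E\log|(X+\Theta)\cap K|,\qquad E(\Theta)=\alpha\,\tilde e(\Theta)+\lambda\log\frac{\operatorname{covol}\Theta}{\operatorname{vol}K}.$$

The count is locally bounded, and it is locally constant in $(X,\Theta)$ unless $X$ lies in the closed null set $\partial K+\Theta$. So $E$ is continuous, and $\Lambda_R/R\to\Theta$ implies $\mathcal L(\Lambda_R)-\lambda\log|\mathcal A|\to E(\Theta)$. Every $\Theta$ is such a limit, by rounding a basis.

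Let $\Lambda_R$ be optimal. By (P3), its index is at most $C|\mathcal A|$ and $(\alpha-\lambda)e(\Lambda_R)\le C_0\lambda$. For small $\lambda/\alpha$, (P6) gives $\Lambda_R\cap\mathcal A=\{0\}$. By Mahler's criterion, the lattices $\Lambda_R/R$ lie in a compact set independent of the weights. Their limit points therefore minimize $E$, and $\mathcal L^*-\lambda\log|\mathcal A|\to\min E$.

We have $\tilde e(\Theta)=0$ exactly when $\Theta$ packs $K$. Hence $\min E\le\lambda\log(1/\Delta_K)$, and minimizers in the compact set satisfy $\tilde e\le C\lambda/\alpha$. As $\lambda/\alpha\to0$, they can accumulate only at packings of density at least $\Delta_K$, that is, at densest lattice packings. This proves part 1.

**Exactness for balls.** We use three facts about the listed lattices (Conway & Sloane, 1999; Martinet, 2003; Cohn & Kumar, 2009).

- Each is the unique densest lattice in its dimension, up to similarity.
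- Each is *perfect*: a quadratic form is determined by its values on the set $\mathcal V$ of shortest nonzero vectors.
- The matrix $\sum_{v\in\mathcal V}vv^\top$ is a multiple of the identity.

Let $\Theta_0$ be the listed lattice, scaled to minimum distance 2, and fix a small $\eta>0$. For small $\lambda/\alpha$, the previous step lets us write any limit point, up to an isometry, as $T\Theta_0$ with $T$ close to the identity. In particular $t_v=|Tv|^2\in[4-\eta,4+\eta]$ for $v\in\mathcal V$, and all other nonzero vectors have length greater than 2.

Among three points of a unit ball, two are within distance $\sqrt3$. So the unit balls centered on $T\Theta_0$ overlap at most in pairs, and

$$\tilde e(T\Theta_0)=\log2\sum_{v\in\mathcal V}\Omega(t_v).$$

Here $\Omega(t)$ is the fraction of a unit ball covered by a second one at squared distance $t$. Differentiating the volume of the lens gives

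$$\zeta(t):=-t\,\Omega'(t)=c_d\sqrt t\,(4-t)_+^{(d-1)/2},\qquad c_d>0.$$

Let $G=T^\top T$, and let $\bar t$ be the mean of the $t_v$. The third fact gives $\operatorname{tr}G=d\bar t/4$. By Taylor's theorem and perfection,

$$\log\det G\ge d\log(\bar t/4)-C\|G-(\bar t/4)I\|^2\ge d\log(\bar t/4)-C\sum_v(t_v-\bar t)^2.$$

Put $\gamma=\lambda d/(2|\mathcal V|)$ and $g(t)=\alpha\log2\cdot\Omega(t)+\gamma\log t$. For small $\lambda/\alpha$ there is $t_*\in(4-\eta,4)$ with $\alpha\log2\cdot\zeta(t_*)=\gamma$. Let $\Theta_*=(\sqrt{t_*}/2)\Theta_0$. Concavity of the logarithm and $\sum_v(t_v-\bar t)^2\le\sum_v(t_v-t_*)^2$ give

$$E(T\Theta_0)-E(\Theta_*)\ge\sum_v\big[g(t_v)-g(t_*)-C\lambda(t_v-t_*)^2\big],\tag{12}$$

with $C$ independent of $\eta$.

Now $g'(t)=(\gamma/t)\big(1-\zeta(t)/\zeta(t_*)\big)$. On $[4-\eta,4)$ we have $(\log\zeta)'\le-1/(4\eta)$, and $\zeta=0$ from 4 onward. So on $[4-\eta,4+\eta]$, the factor $1-\zeta(t)/\zeta(t_*)$ has the sign of $t-t_*$ and magnitude at least $|t-t_*|/(8\eta)$. Integrating,

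$$g(t)-g(t_*)\ge\frac{\lambda(t-t_*)^2}{C\eta}.$$

If $\eta$ was chosen small enough, the right side of (12) is positive unless every $t_v$ equals $t_*$. Since $T\Theta_0$ minimizes $E$, all $t_v$ equal $t_*$. Perfection then gives $G=(t_*/4)I$, so the limit point is congruent to $\Theta_*$.

In the plane, $|\mathcal V|=6$ and $\zeta(4\cos^2\vartheta)=\sin(2\vartheta)/\pi$. The equation for $t_*$ becomes $\sin2\vartheta=\pi\lambda/(6\alpha\log2)$, which gives the stated spacing. ∎
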